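# Q-LEARNING WITH RANDOMIZED LEARNING RATES IS UNIVERSALLY CONSISTENT ON NON-ESCAPING TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a finite discounted MDP, action-gap regret can be made sublinear without resets or ergodicity. On general state spaces, guarantees for Q-learning assume continuity or a uniformly accurate aggregation, although Stone's theorem shows that regression needs neither. We prove a counterpart of that theorem for control. Fix a standard Borel state space, a finite action set and a discount factor. One model-free algorithm then has the following property in every MDP with rewards in $[0,1]$: almost surely, either its trajectory escapes, or its action-gap regret and frozen-policy value regret are $o(T)$. Escape means that the fraction of time spent in some sequence of sets decreasing to the empty set does not vanish. It is impossible when transition densities are bounded with respect to a finite measure. The algorithm is Q-learning on refining partitions, and its only random ingredient is a two-valued learning rate. It acts greedily when the rate is zero and cycles through the actions otherwise. For episodes of bounded length with exogenous starting states, non-escape of the starting states is necessary and sufficient for universal learning, and no deterministic learner has the same guarantee. In a continuing MDP, replacing the random rate by its stationary mean can make the regret linear.

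## 1 INTRODUCTION

Q-learning converges in finite MDPs when every state–action pair is tried infinitely often (Watkins & Dayan, 1992). Recent work drives its exploration by randomizing the learning rate (Tiapkin et al., 2023; Wang et al., 2026). Anonymous (2027) carries this idea to continuing discounted control with the algorithm D-RandQ. That paper evaluates the learner by its action gaps along the realized trajectory, so it needs neither resets nor ergodicity. Its proof counts how often each bootstrapped target is reused, and closes the recursion with a matrix whose column sums are below $1/\gamma$.

That work leaves two matters open. First, its criterion and its matrix are indexed by time, so neither requires finitely many states, but its guarantee does. Second, its experiments find no clear difference when the random rates are replaced by their means.

A bound on reuse is also the first hypothesis of Stone's (1977) theorem, which makes local averaging consistent for every regression function. This suggests the question studied here: ***Can Q-learning learn an arbitrary measurable MDP from one trajectory, and does it need randomization to do so?***

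Some condition on the trajectory is unavoidable. If the state moves from $n$ to $n+1$ forever and each state has its own unknown best action, nothing can be learned. The condition we use is the one introduced by Hanneke (2021) for supervised learning.

### 1.1 MAIN CONTRIBUTIONS

Throughout, the state space is standard Borel, the action set is finite, rewards lie in $[0,1]$, and the discount factor is known.

- **Universal consistency.** We give an anytime Q-learning algorithm whose regret is almost surely sublinear unless its own trajectory escapes (Theorem 1). No continuity, communication, mixing, reset or coverage assumption is made. The result follows from a finite-sample bound for state aggregation (Theorem 2). That bound charges the approximation error on average, with a coefficient that does not depend on the number of cells.
- **The limit of learnability.** Suppose episodes have bounded length and start from an arbitrary exogenous process. Some learner is consistent for all such MDPs if and only if that process does not escape, and our algorithm then succeeds (Theorem 3). The weaker condition that characterizes finite-action contextual bandits is also insufficient in continuing MDPs, even with a known recurrent transition law (Theorem 4).
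- **Necessity of randomization.** Every deterministic learner fails on some one-step episodic problem with non-escaping starting states (Theorem 5). In a continuing MDP, our algorithm can have linear regret if it keeps its exploration rule but uses a deterministic rate in each stage (Theorem 6).

### 1.2 Related work

| Key property | Kara et al. (2023) | Sinclair et al. (2019) | Blanchard et al. (2023) | D-RandQ | **This work** |
|---|---|---|---|---|---|
| Uncountable state space | ✓ | ✓ | ✓ | × | ✓ |
| No continuity assumption | × | × | ✓ | ✓ | ✓ |
| Controlled transitions | ✓ | ✓ | × | ✓ | ✓ |
| No resets or ergodicity | × | × | n/a | ✓ | ✓ |
| Sublinear regret while learning | × | ✓ | ✓ | ✓ | ✓ |

Table 1: Scope of representative guarantees. Both Blanchard et al. (2023) and this work need a condition on the state sequence. Rates are not compared.

**Learning on general state spaces.** Quantized Q-learning is near-optimal under weak continuity and an ergodic exploration policy (Kara et al., 2023). Regret bounds are known under Hölder or Lipschitz assumptions (Ortner & Ryabko, 2012; Sinclair et al., 2019). Dong et al. (2022) treat a fixed aggregation on one trajectory and measure its error in the supremum norm. Fitted value iteration tolerates average-case error, given samples from a fixed distribution with bounded concentrability (Munos & Szepesvári, 2008). The stability of averaging approximators is due to Gordon (1995). To our knowledge, no earlier result gives Q-learning sublinear regret with merely measurable dynamics on an uncountable state space.

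**Universal learning.** Non-escape is Condition 1 of Hanneke (2021), and Lemma 4 adapts his approximation argument. Blanchard et al. (2023) show that contextual bandits with finitely many actions are universally learnable exactly under the weaker condition of sublinear visits. With countably infinitely many actions they need Condition 1. Theorem 3 shows that two actions and two steps already need it. Limiting the reuse of samples also underlies the nearest-neighbor rule of Blanchard (2022).

**Randomization.** In RandQL, RandomizedQ and D-RandQ, random rates create optimism. Here they select the data from which the table learns, and the same draw triggers exploration. Several ingredients of this design are known:

- training only on exploration rounds (Langford & Zhang, 2007);
- random bursts of exploration (Lattimore & Hutter, 2011; Dabney et al., 2021);
- random subsampling as protection against corrupted data (Lykouris et al., 2018).

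Column-sum arguments for Q-learning go back to Jin et al. (2018), and we use the time-indexed form of Anonymous (2027). For finite MDPs, Ji & Li (2023) and Zamir et al. (2026) give much better rates than ours.

## 2 Problem setup

**Discounted MDP.** The state space $\mathcal S$ is standard Borel and the actions are $1,\dots,A$. Fix $\gamma\in(0,1)$ and put $H=(1-\gamma)^{-1}$. An MDP is any measurable kernel $\mathsf K_{s,a}$ giving the joint law of a reward in $[0,1]$ and a successor in $\mathcal S\cup\{\dagger\}$, where $\dagger$ denotes termination. The MDP is *continuing* if $\dagger$ always has probability zero.

Functions on $\mathcal S$ are extended by zero at $\dagger$. We write $r(s,a)$ for the mean reward and $P_{s,a}f$ for the mean of $f$ at the successor. The optimal values are the bounded measurable solution of

$$Q^*(s,a)=r(s,a)+\gamma P_{s,a}V^*,\qquad V^*(s)=\max_aQ^*(s,a).$$

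They lie in $[0,H]$. The value of a stationary policy $\pi$ is $V^\pi$.

**Interaction protocol.** At time $t$ the learner sees $s_t$, chooses $a_t$, and observes $(R_t,s'_t)\sim\mathsf K_{s_t,a_t}$. If $s'_t\ne\dagger$, then $s_{t+1}=s'_t$. Otherwise a *restart rule* chooses $s_{t+1}$. This rule may be random and may depend on the whole past. A learner is a sequence of measurable maps from its observations and a private random seed to actions. It is *deterministic* if it uses no seed.

**Action-gap regret.** Following Anonymous (2027), define

$$g_t=V^*(s_t)-Q^*(s_t,a_t),\qquad \mathrm{Regret}_\Delta(T)=\sum_{t=1}^Tg_t .$$

A learner is *consistent* on a problem if $\mathrm{Regret}_\Delta(T)/T\to0$ almost surely.

**Escape.** For bounded measurable $f\ge0$ and a Borel set $B$, put

$$\hat\mu(f)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tf(s_t),\qquad \hat\mu(B)=\hat\mu(\mathbf 1_B).$$

A *vanishing sequence* is a non-random sequence of Borel sets $B_1\supseteq B_2\supseteq\cdots$ with empty intersection. The trajectory escapes along it if $\inf_k\hat\mu(B_k)>0$.

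Let $\mathrm{Esc}$ be the essential union of these events over all vanishing sequences. Thus $\mathrm{Esc}$ is a countable union of such events and contains each of them up to a null set. A process is *non-escaping* if $\mathbb P(\mathrm{Esc})=0$. Every process on a finite set is non-escaping, as is every i.i.d. sequence. A non-random sequence of distinct states escapes.

A process has *sublinear visits* if, for every countable Borel partition, its first $T$ terms almost surely meet $o(T)$ cells.

## 3 The gated Q-learning algorithm

**Partitions and stages.** Fix Borel sets $E_1,E_2,\dots$ that generate the $\sigma$-field of $\mathcal S$, and let

$$\phi_m(s)=(\mathbf 1_{E_1}(s),\dots,\mathbf 1_{E_m}(s)).$$

On a cube we use the interleaved binary digits of the coordinates. Stage $m$ has one parameter $b=2^m$. It lasts $b^4$ steps and uses the at most $b$ cells of $\phi_m$.

**Algorithm 1: Gated Q-learning**

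For $m=1,2,\dots$, set $b=2^m$ and $p=1/b$. Set $Q(c,a)=0$ and $\mathrm{next}(c)=1$ for every cell $c$ and action $a$. Then repeat the following $b^4$ times.

1. Let $c=\phi_m(s_t)$. Draw the learning rate: $w_t=1/b$ with probability $p$, and $w_t=0$ otherwise.
2. If $w_t=0$, play the smallest maximizer of $Q(c,\cdot)$. Otherwise play $\mathrm{next}(c)$ and advance $\mathrm{next}(c)$ cyclically.
3. Observe $(R_t,s'_t)$. Set $Y_t=R_t+\gamma\max_aQ(\phi_m(s'_t),a)$, where the maximum is zero if $s'_t=\dagger$.
4. Update $Q(c,a_t)\leftarrow(1-w_t)Q(c,a_t)+w_tY_t$.
5. Set $p=1/2$ if $w_t>0$ and $s'_t\ne\dagger$. Otherwise set $p=1/b$.

**Snapshot convention.** Let $Q_t$ be the table just before $w_t$ is drawn, read as a function of the state through $\phi_m$. Let $\pi_t$ be its greedy policy, and put

$$d_t=\max_a|Q_t(s_t,a)-Q^*(s_t,a)|.$$

**Computational cost.** Up to time $T$, the algorithm stores $O(AT^{1/4})$ numbers. A step takes $O(A)$ amortized arithmetic operations and $O(\log T)$ membership tests.

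## 4 MAIN RESULTS

**Theorem 1 (Universal consistency).** *Run Algorithm 1 in any MDP of Section 2, with any initial law and restart rule. Almost surely on the complement of* $\mathrm{Esc}$,

$$\frac{\mathrm{Regret}_\Delta(T)}T\to0,\qquad \frac1T\sum_{t=1}^Td_t\to0,\qquad \frac1T\sum_{t=1}^T\{V^*(s_t)-V^{\pi_t}(s_t)\}\to0 .$$

The third quantity is the frozen-policy value regret of Ji & Li (2023). The hypothesis concerns only the trajectory that the algorithm produces, and it is easy to verify in standard models.

**Corollary 1.** *Consider a continuing MDP.*

*(i) Suppose some finite measure $\nu$ satisfies $P_{s,a}\mathbf 1_B\le\nu(B)$ for all $s,a,B$. Then the limits of Theorem 1 hold almost surely.*

*(ii) Suppose $\mathcal S=\mathbb R^d$ and $s_{t+1}=F(s_t,a_t)+\zeta_t$. Assume that $F$ is measurable and bounded on bounded sets, and that the noise is i.i.d. with a Lebesgue density. Then the limits hold almost surely on the event $\lim_{R\to\infty}\hat\mu(\{\|s\|>R\})=0$.*

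*Proof.* See Appendix B for both results. □

**Remark (Reward-based regret).** In a continuing MDP, the telescoping identity of Anonymous (2027, Lemma 1) reads

$$\sum_{t\le T}\{(1-\gamma)V^*(s_t)-R_t\}=\mathrm{Regret}_\Delta(T)+\gamma\{V^*(s_{T+1})-V^*(s_1)\}-\sum_{t\le T}\xi_t .$$

Here $\xi_t=R_t+\gamma V^*(s'_t)-Q^*(s_t,a_t)$ is a bounded martingale difference. The left side is therefore also $o(T)$ almost surely off $\mathrm{Esc}$.

For the finite-sample bound we need one definition. Given bounded measurable $f\ge0$, let $Gf$ be the bounded solution of

$$Gf(s)=f(s)+\tfrac12\max_aP_{s,a}(Gf). \tag{1}$$

It is the largest expected amount of $f$ that can be collected from $s$ with discount $1/2$.

**Theorem 2 (Aggregation with average-case error).** *Fix an MDP, a stage $m$, a non-random table $q$ with entries in $[0,H]$, and $\delta\in(0,1)$. Number the steps of the stage $1,\dots,n=b^4$, and put*

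$$e(s)=\max_a|Q^*(s,a)-q(\phi_m(s),a)|,\qquad \beta=\frac1n\sum_{t=1}^nGe(s_t),$$

$$\ell=\log\frac{4Ab^5}{\delta},\qquad \Gamma_k=\sum_{j=0}^{k-1}(2A\gamma)^j .$$

*With probability at least $1-\delta$, for all $1\le k\le b$,*

$$\frac1n\sum_{t=1}^nd_t\le\mathcal B_k:=\gamma^kH+2A\Gamma_k\Big(\beta+9H\sqrt{\ell/b}\Big),\qquad \frac1n\sum_{t=1}^ng_t\le3\mathcal B_k. \tag{2}$$

*Proof.* See Appendix B. □

**Remark (Rates).** Theorem 2 assumes nothing about the trajectory, and the algorithm does not know $\beta$. Put $z=\beta/H+9\sqrt{\ell/b}$ and $\kappa=\min\{1,\log(1/\gamma)/\log(2A)\}$. If $z<1$, the choice $k=\lceil\log(1/z)/\log(2A)\rceil$ gives $\mathcal B_k\le3AHk\,z^\kappa$. This rate is polynomial, but its exponent is small when $\gamma$ is near one.

We next show that non-escape is the exact condition for episodic problems. Let $X=(X_i)$ be a process on a standard Borel space $\mathcal X$, independent of the learner's seed and of the transition noise. It need not be stationary or Markov. Episode $i$ starts at $X_i$. An MDP has *length at most $h$* if it terminates within $h$ steps from every state under all actions.

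**Theorem 3 (Characterization).** *Let $A\ge2$ and $\mathcal S=\mathcal X\sqcup\mathbb N$. The following are equivalent.*

1. *The process $X$ is non-escaping.*
2. *Algorithm 1 is consistent on every MDP of bounded length.*
3. *Some learner, possibly designed for the law of $X$, is consistent on every MDP of length at most two.*

For continuing problems, one might hope to replace non-escape by recurrence or by sublinear visits. Even both together are not enough.

**Theorem 4.** *There is a continuing transition law with two actions and the following properties. Under every learner, the initial state recurs infinitely often almost surely and the trajectory has sublinear visits. For every $\gamma\in(0,1)$, every learner fails to be consistent for some reward law.*

*Proof.* See Appendix F for both results. □

### 4.1 Overview of the approach

A measurable $Q^*$ is close to a step function only outside an exceptional set. That set is visited with a frequency that vanishes as the partition is refined, but it may vanish more slowly than any prescribed exploration rate. If the table learns from every step, exceptional states met during greedy play can then outnumber all exploratory samples in a cell. The random rate thins greedy states and exploratory states by the same factor. The exploration rate therefore does not appear in the coefficient of $\beta$ in (2).

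Learning steps can also reach states that greedy play never visits. Their error is bounded by $Ge$, evaluated on the trajectory. Because $G$ preserves bounded pointwise convergence to zero, non-escape of the trajectory controls these states too.

Finally, the reuse recursion has growth factor $2A\gamma$, which usually exceeds one. It cannot be closed by a convergent geometric series. We apply it instead to the excess errors $(d_t-\gamma^jH)_+$. Row sums at most one lower the threshold by a factor $\gamma$ at each iteration, while the column sums bound the mass above the threshold. We let the approximation error vanish for a fixed number of iterations, and then let that number grow.

## 5 The role of randomization

In adversarial bandits, randomization is needed because rewards can change. The next result holds with a fixed reward function. It covers every deterministic bonus-based algorithm.

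**Theorem 5 (Deterministic learners).** *Let $\mathcal S=[0,1]$ and $A=2$. For every deterministic learner there are a one-step MDP with deterministic rewards and a non-escaping process of starting states on which the learner is not consistent.*

Random actions alone do not explain the success of Algorithm 1. Define its *ungated version* as follows. It makes the same draws and uses the same action rule. In line 4, it applies a deterministic rate $\bar w_m\in[0,2^{-m}]$ at every step of stage $m$. This includes the stationary mean $2/(b(b+2))$ of $w_t$, and so parallels the ablation of Anonymous (2027).

**Theorem 6 (Deterministic rates).** *Let $\mathcal S=[0,1)$ with its binary digits, $A=2$ and $\gamma=1/2$. There is a continuing MDP satisfying Corollary 1(i) on which every ungated version has $\liminf_T\mathrm{Regret}_\Delta(T)/T\ge1/8$ almost surely.*

*Proof.* See Appendix G for both results. □

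## 6 Conclusion

With finitely many actions and bounded rewards, Q-learning with a gated random rate learns every measurable discounted MDP along every non-escaping trajectory, almost surely. For bounded episodes with exogenous starts, this condition is exact and randomization is necessary. For continuing MDPs, we have shown that non-escape suffices and that sublinear visits do not. We have not characterized the individual transition laws that are learnable, and we do not claim that the exponent obtained from Theorem 2 is optimal.

## A NOTATION AND TECHNICAL CONVENTIONS

Put $Z_t=\mathbf 1\{w_t>0\}$, and call $t$ a *learning step* if $Z_t=1$. Put $I_t=\mathbf 1\{s'_t\ne\dagger\}$. Let $\mathcal F_t$ contain everything up to and including $s_t$, and let $\mathcal G_t=\mathcal F_t\vee\sigma(Z_t)$.

Both $d_t$ and $p_t=\mathbb P(Z_t=1\mid\mathcal F_t)$ are $\mathcal F_t$-measurable, and $a_t$ is $\mathcal G_t$-measurable. At the start of a stage $p_t=1/b$. Within a stage,

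$$p_{t+1}=1/2\ \text{ if } Z_tI_t=1,\qquad p_{t+1}=1/b\ \text{ otherwise}. \tag{3}$$

All targets and table entries lie in $[0,H]$, because $1+\gamma H=H$.

Write $\mathcal Pf(s)=\max_aP_{s,a}f$. This operator is monotone, subadditive and positively homogeneous. Iterating the contraction (1) from zero shows that $G$ has the same three properties, and that

$$0\le Gf\le\sum_{j\ge0}2^{-j}\mathcal P^jf\le2\sup f. \tag{4}$$

We use two standard martingale facts.

- **Azuma–Hoeffding.** If the $i$-th martingale difference has conditional range of length at most $c_i$, the sum exceeds $(\ell\sum_ic_i^2)^{1/2}$ with probability at most $e^{-\ell}$.
- **Strong law.** A sum of $T$ uniformly bounded martingale differences is $o(T)$ almost surely.

## B PROOFS OF THE MAIN RESULTS

**Proof roadmap.** Lemmas 1 and 2 control the states and the noise at learning steps. Lemma 3 gives the reuse recursion. Together they prove Theorem 2. Lemma 4 supplies accurate step functions, and Theorem 1 follows. The negative results are proved separately in Appendices F and G.

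*Proof of Theorem 2.* If $\ell>b$, then $\mathcal B_k\ge H$ and there is nothing to prove. Assume $\ell\le b$. Put $\Delta=\sqrt{n\ell}=b^2\sqrt\ell$ and $u_j=\gamma^jH$. By Azuma–Hoeffding, each of the inequalities

$$\sum_t(p_t-Z_t)(d_t-u_j)_+\le H\Delta,\qquad j=1,\dots,b, \tag{5}$$

fails with probability at most $e^{-\ell}$. Intersect these events with those of Lemma 1 for $f=e$ and $f=1$, and with that of Lemma 2. The total failure probability is at most $(b+4+2Ab^5)e^{-\ell}\le\delta$. On the intersection,

$$\sum_tZ_te(s_t)\le b^3\beta+3H\Delta,\qquad \sum_tZ_t\le2b^3+3\Delta\le5b^3. \tag{6}$$

Take $W_{ti}$ and $r_t$ from Lemma 3, and set

$$\rho=\sum_tZ_tr_t,\qquad F_j=\sum_tp_t(d_t-u_j)_+ .$$

Insert $d_{i+1}\le u_j+(d_{i+1}-u_j)_+$ into (11). The row bound in (10) gives

$$(d_t-u_{j+1})_+\le r_t+\gamma\sum_{i<t}W_{ti}I_i(d_{i+1}-u_j)_+ .$$

Multiply by $Z_t$ and sum over $t$. The column bound in (10), together with $Z_iI_i\le2p_{i+1}$, yields

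$$\sum_tZ_t(d_t-u_{j+1})_+\le\rho+A\gamma\sum_{i<n}Z_iI_i(d_{i+1}-u_j)_+\le\rho+2A\gamma F_j .$$

By (5), $F_{j+1}\le\rho+H\Delta+2A\gamma F_j$ for $j<b$. Since $d_t\le H$, we have $F_0=0$, and hence $F_k\le\Gamma_k(\rho+H\Delta)$. As $p_t\ge1/b$,

$$\frac1n\sum_td_t\le\gamma^kH+\Gamma_k\,\frac{\rho+H\Delta}{b^3}.$$

By (12) and (6),

$$\frac{\rho+H\Delta}{b^3}\le(A+1)\Big(\beta+\frac{3H\sqrt\ell}{b}\Big)+\frac{AH}b+10H\sqrt{\frac\ell b}+\frac{H\sqrt\ell}b\le2A\beta+18AH\sqrt{\frac\ell b}.$$

This proves the first inequality of (2).

A greedy step has $g_t\le2d_t$, and every step has $g_t\le H$. By (6), the average gap is therefore at most $2\mathcal B_k+5H/b\le3\mathcal B_k$. □

*Proof of Theorem 1.* Fix $k$ and a table $q$ on the cells of some $\phi_{m_0}$. The partitions are nested, so $q$ defines a table with the same error $e$ in every later stage. Apply Theorem 2 with $\delta=2^{-m}$, for which $\ell=O(m)$. By Borel–Cantelli, (2) and (6) almost surely hold in all sufficiently late stages.

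Let $T_m$ be the end of stage $m$. Then $T_m\le17T_{m-1}$ for $m\ge2$. For $T_{m-1}<T\le T_m$, the average of a nonnegative sequence up to $T$ is thus at most $17$ times its average up to $T_m$. It follows from (6) that learning steps have density zero. Summing (2) over stages gives

$$\Lambda:=\limsup_T\frac1T\sum_{t\le T}(d_t+g_t)\le68\{\gamma^kH+2A\Gamma_k\,\hat\mu(Ge)\}\quad\text{almost surely}. \tag{7}$$

Multiply by $\mathbf 1_{\mathrm{Esc}^c}$ and take expectations. By Lemma 4, the term containing $e$ can be made arbitrarily small by the choice of $q$. Hence $\mathbb E[\mathbf 1_{\mathrm{Esc}^c}\Lambda]\le68\gamma^kH$ for every $k$. This proves the first two limits.

For the third, fix $k$ again. Unroll the Bellman equation of $\pi_t$ for $k$ steps. This bounds $V^*(s_t)-V^{\pi_t}(s_t)$ by $\gamma^kH$ plus the expected sum of gaps in a $k$-step rollout of $\pi_t$ from $s_t$, stopped at termination.

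The algorithm follows $\pi_t$ until the next learning step or change of stage. Couple the rollout with the real trajectory until then. Let $J_t$ indicate that steps $t,\dots,t+k-1$ contain a learning step or meet more than one stage. Then

$$V^*(s_t)-V^{\pi_t}(s_t)\le\gamma^kH+\mathbb E\Big[\sum_{j=0}^{k-1}g_{t+j}+kHJ_t\,\Big|\,\mathcal F_t\Big].$$

The variable inside the expectation is bounded and $\mathcal F_{t+k}$-measurable. Apply the strong law to each residue class of $t$ modulo $k$. This shows that removing the conditional expectation changes the time average by $o(1)$ almost surely. Off $\mathrm{Esc}$, the resulting average tends to zero. Letting $k\to\infty$ finishes the proof. □

*Proof of Corollary 1.* For each Borel set $B$, the strong law gives

$$\hat\mu(B)=\limsup_T\frac1T\sum_{t\le T}P_{s_t,a_t}\mathbf 1_B\quad\text{almost surely}. \tag{8}$$

Let $(B_k)$ be a vanishing sequence. In case (i), $\hat\mu(B_k)\le\nu(B_k)\to0$.

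In case (ii), put $h_k(y)=\mathbb P(y+\zeta_1\in B_k)$. These functions are continuous, since translation is continuous in $L^1$. They decrease to zero, so by Dini's theorem they converge uniformly on bounded sets. By (8),

$$\hat\mu(B_k)\le\hat\mu(\{\|s\|>R\})+\sup_{\|s\|\le R,\ a}h_k(F(s,a)).$$

Let $k\to\infty$ and then $R\to\infty$. Since $\mathrm{Esc}$ is a countable union of escape events, it meets the stated event in a null set. □

## C Probabilistic inputs

In this appendix and the next, time runs from $1$ to $n=b^4$ within one stage. We write $\alpha=1/b$ and $\Delta=\sqrt{n\ell}$.

**Lemma 1 (States at learning steps).** *Let $f:\mathcal S\to[0,L]$ be measurable. With probability at least $1-2e^{-\ell}$,*

$$\sum_tZ_tf(s_t)\le\frac1b\sum_tGf(s_t)+3L\Delta .$$

*Proof.* Put $u=Gf$, which takes values in $[0,2L]$. By (1),

$$Z_tf(s_t)\le Z_tu(s_t)-\tfrac12Z_tP_{s_t,a_t}u .$$

By Azuma–Hoeffding, outside an event of probability $2e^{-\ell}$,

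$$\sum_t(Z_t-p_t)u(s_t)\le2L\Delta,\qquad \tfrac12\sum_tZ_t\{u(s'_t)-P_{s_t,a_t}u\}\le L\Delta .$$

Therefore

$$\sum_tZ_tf(s_t)\le\sum_tp_tu(s_t)-\tfrac12\sum_tZ_tu(s'_t)+3L\Delta .$$

Now $p_1=1/b$, and (3) gives $p_{t+1}u(s_{t+1})\le u(s_{t+1})/b+\frac12Z_tu(s'_t)$ for $t<n$. Substitution proves the claim. □

**Lemma 2 (Weighted noise).** *For a cell $c$ and an action $a$, let $\tau_1<\tau_2<\cdots$ be the learning steps at $(c,a)$. With probability at least $1-2Ab^5e^{-\ell}$, for every $(c,a)$ and every $j$ for which $\tau_j$ exists,*

$$\Big|\sum_{i=1}^j\alpha(1-\alpha)^{j-i}\xi_{\tau_i}\Big|\le H\sqrt{\alpha\ell}. \tag{9}$$

*Proof.* The $\tau_i$ are stopping times for $(\mathcal G_t)$. Set $\xi_{\tau_i}=0$ when the $i$-th such step does not occur. Given $\mathcal G_t$, the variable $\xi_t$ has mean zero and range of length at most $H$. Hence $(\xi_{\tau_i})_i$ is a martingale difference sequence with the same range bound.

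For fixed $j$, the weights are deterministic and their squares sum to at most $\alpha$. Apply Azuma–Hoeffding to both signs, and take a union bound over the $bA$ pairs and the $n$ values of $j$. □

## D The reuse recursion

Fix a time $t$, and let $c=\phi_m(s_t)$. For each action $a$, let $j_t(a)$ be the number of learning steps at $(c,a)$ before time $t$. If $i$ is the $l$-th of these steps, set

$$W_{ti}=\alpha(1-\alpha)^{j_t(a)-l}.$$

Set $W_{ti}=0$ if $i$ is not an earlier learning step in cell $c$. Define

$$r_t=e(s_t)+\sum_iW_{ti}e(s_i)+H\max_a(1-\alpha)^{j_t(a)}+2H\sqrt{\alpha\ell}.$$

**Lemma 3.** *For all $t$, $a$ and $i$,*

$$\sum_{i':\,a_{i'}=a}W_{ti'}\le1,\qquad \sum_{t'}Z_{t'}W_{t'i}\le AZ_i. \tag{10}$$

*On the event of Lemma 2,*

$$d_t\le r_t+\gamma\max_a\sum_{i<t:\,a_i=a}W_{ti}I_id_{i+1}. \tag{11}$$

*Moreover,*

$$\sum_tZ_tr_t\le(A+1)\sum_tZ_te(s_t)+AHb^2+2H\sqrt{\ell/b}\,\sum_tZ_t. \tag{12}$$

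*Proof.* The row bound is a geometric sum. For the column bound, let $i$ be a learning step at $(c,a)$. The actions are tried cyclically in $c$. The next $A$ learning steps in $c$ therefore give sample $i$ weight $\alpha$, the following $A$ give it weight $\alpha(1-\alpha)$, and so on. The total is at most $A$.

Unrolling the update from the initial value zero gives

$$Q_t(c,a)-q(c,a)=-(1-\alpha)^{j_t(a)}q(c,a)+\sum_{i:\,a_i=a}W_{ti}\{Y_i-q(c,a)\}.$$

Write $V_i=\max_aQ_i(\cdot,a)$. Each term with positive weight satisfies

$$Y_i-q(c,a)=\xi_i+\{Q^*(s_i,a)-q(c,a)\}+\gamma\{V_i(s'_i)-V^*(s'_i)\}.$$

The middle term is at most $e(s_i)$ in absolute value. The last term vanishes if $I_i=0$. If $I_i=1$, then $s'_i=s_{i+1}$, and one update changes the table by at most $\alpha H$. Thus

$$|V_i(s'_i)-V^*(s'_i)|\le I_id_{i+1}+\alpha H .$$

This also covers transitions that stay in the same cell. Now use (9), the inequality $\alpha\le\sqrt{\alpha\ell}$, and $|q(c,a)-Q^*(s_t,a)|\le e(s_t)$. Taking the maximum over $a$ gives (11).

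For (12), the first two terms of $r_t$ contribute at most $(A+1)\sum_tZ_te(s_t)$, by (10). At the $(l+1)$-st learning step in a cell, $\min_aj_t(a)=\lfloor l/A\rfloor$. The third term of $r_t$ therefore contributes at most $AH/\alpha=AHb$ for each of the at most $b$ cells. The fourth term is constant. □

## E Approximation along a non-escaping trajectory

**Lemma 4.** *For every $\eta>0$ there are $m_0$ and a non-random table $q$ on the cells of $\phi_{m_0}$, with entries in $[0,H]$, whose error $e$ satisfies $\mathbb E[\mathbf 1_{\mathrm{Esc}^c}\,\hat\mu(Ge)]\le\eta$.*

*Proof.* For bounded measurable $f$, put

$$\|f\|=\mathbb E[\mathbf 1_{\mathrm{Esc}^c}\,\hat\mu(G|f|)].$$

This is a seminorm, and it is monotone in $|f|$.

We first show that $\|f_k\|\to0$ whenever $|f_k|\le L$ and $f_k\to0$ pointwise. The action set is finite, so dominated convergence gives $\mathcal P^j|f_k|\to0$ pointwise for each $j$. By (4), $G|f_k|\to0$ pointwise. For $\varepsilon>0$, the sets

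$$B_k=\{s:\ \sup_{i\ge k}G|f_i|(s)>\varepsilon\}$$

therefore form a vanishing sequence. We have $\hat\mu(G|f_k|)\le\varepsilon+2L\hat\mu(B_k)$, and $\hat\mu(B_k)\to0$ almost surely off $\mathrm{Esc}$. Hence $\limsup_k\|f_k\|\le\varepsilon$, as required.

Let $\mathcal R$ be the algebra generated by $E_1,E_2,\dots$. Consider the Borel sets $B$ with $\inf_{B'\in\mathcal R}\|\mathbf 1_B-\mathbf 1_{B'}\|=0$. They include $\mathcal R$, and by the preceding paragraph they form a monotone class. Thus they include all Borel sets.

By linearity and uniform approximation, every bounded measurable function is a limit in $\|\cdot\|$ of functions of finitely many of the indicators $\mathbf 1_{E_i}$. Approximate each $Q^*(\cdot,a)$ in this way to accuracy $\eta/A$. Clipping to $[0,H]$ does not increase the error. Since $e\le\sum_a|Q^*(\cdot,a)-q(\phi_{m_0}(\cdot),a)|$, the claim follows. □

## F Proofs of the limits of learnability

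*Proof of Theorem 3.* Write $\hat\mu_X$ for the upper average along $X$. Statement 2 clearly implies statement 3.

**Statement 1 implies statement 2.** Let the MDP have length at most $h$, and let $(B_k)$ be a vanishing sequence. Put $f_k=\sum_{j<h}\mathcal P^j\mathbf 1_{B_k}$.

Given the past and $X_i$, episode $i$ visits $B_k$ at most $f_k(X_i)$ times in expectation. The first $T$ steps lie in the first $T$ episodes. By the strong law, for every $\varepsilon>0$,

$$\hat\mu(B_k)\le\hat\mu_X(f_k)\le\varepsilon+h\,\hat\mu_X(\{f_k>\varepsilon\})\quad\text{almost surely}.$$

The functions $f_k$ decrease to zero pointwise, so the sets $\{f_k>\varepsilon\}$ form a vanishing sequence. The last term thus tends to zero almost surely. The trajectory is non-escaping, and Theorem 1 applies.

**Statement 3 implies statement 1.** Suppose $X$ escapes with positive probability. There are then $\eta>0$ and a vanishing sequence with $B_1=\mathcal X$ for which the event $\mathcal E=\{\inf_k\hat\mu_X(B_k)>\eta\}$ has positive probability.

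Choose increasing integers $n_k$ with the following property. On $\mathcal E$, except with probability $2^{-k}$, some $n\in[k,n_k]$ satisfies

$$\#\{i\le n:\ X_i\in B_k\}\ge\eta n .$$

Take disjoint sets $\Pi_k\subset\mathbb N$ of sizes $2^kn_k^2$, and define an MDP as follows.

- From $x\in B_k\setminus B_{k+1}$, every action pays zero and moves to a uniform element of $\Pi_k$.
- At $y\in\mathbb N$, one action $\sigma(y)$ pays one and the others pay zero. The episode then ends.

Draw the labels $\sigma(y)$ independently and uniformly, and fix any learner.

For $i<i'$, the probability that $X_{i'}\in B_k$ and that episodes $i$ and $i'$ have the same second state is at most $1/|\Pi_k|$. So, except with probability $2^{-k}$, every episode among the first $n_k$ that starts in $B_k$ reaches a new second state. By Borel–Cantelli, the episodes with a new second state have upper density at least $\eta$, almost surely on $\mathcal E$.

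The label of a new state is independent of the past. The learner therefore incurs gap one there with conditional probability at least $1/2$. By the strong law, $\limsup_T\mathrm{Regret}_\Delta(T)/T\ge\eta/4$ almost surely on $\mathcal E$. By Fubini's theorem, this inequality has positive probability for some fixed $\sigma$. □

*Proof of Theorem 4.* **Transitions.** The states are an initial hub $o$, rooms $n\ge1$, and leaves $(n,x)$ with $x\in[0,1)$.

- From the hub, both actions lead to room $n$ with probability $2^{-n}$.
- In room $n$, action 1 returns to the hub with probability $2^{-n}$ and otherwise stays.
- In room $n$, action 2 moves to $(n,x)$ with $x$ uniform.
- From a leaf, both actions return to the hub.

The hub is recurrent under every learner. We may generate the room and the potential leaf of the $i$-th excursion from an i.i.d. sequence $(n_i,x_i)$. Up to time $T$, only $o$, the rooms $n_i$ and the leaves $(n_i,x_i)$ with $i\le T$ can be visited. An i.i.d. sequence has sublinear visits, by the strong law applied to the complement of finitely many cells. Hence so does the trajectory.

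**Rewards.** The hub pays $1/2$. In a room, action 1 pays $1/2$ and action 2 pays $1/2-\gamma/4$. At a leaf, action $a$ pays one if $a-1$ equals a certain bit, and zero otherwise. For a *noisy* room, this bit is a fresh fair coin. For a room *coded by $N$*, it is the $N$-th binary digit of $x$.

Choose $h_0$ with $2^{-h_0}\le1/(2H)$. Only rooms above $h_0$ will be coded.

Subtract $1/2$ from all rewards, which changes no gap, and let $v$ be the resulting optimal value of the hub. The hub and the rooms have nonnegative values, since always playing action 1 earns zero. Action 2 has value $-\gamma/4+\gamma^2v$ in a noisy room and $\gamma/4+\gamma^2v$ in a coded room. Action 1 has value at most $\gamma\max\{v,V^*(n)\}$. It follows that

$$V^*(n)\le v+\tfrac\gamma4\mathbf 1\{n\text{ is coded}\},\qquad v\le\gamma v+2^{-h_0}\tfrac\gamma4 ,$$

so $v\le\gamma/8$. Thus action 2 has gap at least $\gamma/8$ in a noisy room. In a coded room $V^*(n)\ge\gamma/4\ge v$, so action 1 has gap at least $c=(1-\gamma)\gamma/4$.

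**A consistent learner must drift to high rooms.** Suppose a learner is consistent for every reward law. Consider a law with finitely many coded rooms. Let $N_T$ count the visits to the hub, and let $S_T(n)$ count the plays of action 1 in room $n$.

By the strong law, room $n$ is entered $2^{-n}N_T+o(T)$ times and is left through action 1 exactly $2^{-n}S_T(n)+o(T)$ times. Hence $S_T(n)\le N_T+o(T)$ for every room. In a noisy room, consistency allows only $o(T)$ plays of action 2, so there $S_T(n)=N_T+o(T)$.

There are infinitely many noisy rooms and $\sum_nS_T(n)\le T$. Therefore $N_T=o(T)$. All but at most $3N_T$ steps play action 1 in a room. Consequently, for every $h$, the fraction of steps that play action 1 in a room above $h$ tends to one almost surely.

**Construction.** Let $M_0$ have only noisy rooms. Suppose $M_{j-1}$ is defined and all its rooms above $h_{j-1}$ are noisy. Let $\mathcal E_j$ be the event that at least half of the first $T_j$ steps play action 1 in rooms of $(h_{j-1},h_j]$. By the preceding paragraph, we can choose $T_j\ge j$ and then $h_j$ so that

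$$\mathbb P_{M_{j-1}}(\mathcal E_j)>3/4,\qquad T_j2^{-h_j}\le1/4 .$$

Code the rooms of $(h_{j-1},h_j]$ by an index $N$. We claim that, as $N\to\infty$, the probability of $\mathcal E_j$ tends to its value under $M_{j-1}$.

Let $x=(x_1,\dots,x_{T_j})$. Let $y_i$ be the bit used in excursion $i$ if that excursion reaches a leaf of one of these rooms. Let $f_y(x)$ be the probability of $\mathcal E_j$ when $x$ and $y\in\{0,1\}^{T_j}$ are prescribed. The probabilities under the coded and the noisy law are, respectively,

$$\sum_y\int f_y(x)\,\mathbf 1\{\text{the $N$-th digits of $x$ equal }y\}\,dx\qquad\text{and}\qquad2^{-T_j}\sum_y\int f_y(x)\,dx .$$

These agree for large $N$ if each $f_y$ depends on finitely many digits. Such functions are dense in $L^1$, which proves the claim. Choose $N$ so that the resulting law $M_j$ has $\mathbb P_{M_j}(\mathcal E_j)>3/4$.

Let $M_\infty$ use all the codes. It agrees with $M_j$ on rooms up to $h_j$, and a higher room is entered by time $T_j$ with probability at most $1/4$. Thus $\mathbb P_{M_\infty}(\mathcal E_j)\ge1/2$ for every $j$. With probability at least $1/2$, infinitely many of the events $\mathcal E_j$ occur. Each gives $\mathrm{Regret}_\Delta(T_j)\ge cT_j/2$, which contradicts consistency on $M_\infty$. □

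## G Proofs of the necessity of randomization

*Proof of Theorem 5.* Action 1 pays $1/2$ and action 2 pays $f(x)$. In the *null problem*, $f=0$ and the starting states are i.i.d. uniform. If the learner is not consistent there, we are done. Otherwise it almost surely plays action 2 with density zero in the null problem.

Let $U_{t,j}$, for $t\ge1$ and $j\ge0$, be independent uniform variables. Define $X$ recursively. Given $X_1,\dots,X_{t-1}$, let $C_t$ be the set of states at which the learner would play action 2 at time $t$, after seeing those states with null rewards.

- If $U_{t,0}\notin C_t$, put $X_t=U_{t,0}$.
- Otherwise let $X_t$ be the first $U_{t,j}$, $j\ge1$, that lies in $C_t$. If there is none, put $X_t=U_{t,0}$.

The search fails with probability zero, because $U_{t,0}\in C_t$ almost surely implies that $C_t$ has positive measure. Given the past, $X_t$ is uniform. Hence $X$ is i.i.d. uniform, and the times with $U_{t,0}\in C_t$ have density zero almost surely.

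By Fubini's theorem, we can fix the values of all $U_{t,j}$ with $j\ge1$ so that two properties hold almost surely over $(U_{t,0})_t$: every search succeeds, and the searches have density zero. Let $D$ be the countable set of fixed values. The resulting process $X$ agrees with an i.i.d. sequence outside a set of times of density zero. It is therefore non-escaping.

Now take $f=\mathbf 1_{[0,1]\setminus D}$. By induction on $t$, the learner sees only null rewards, since it plays action 2 only at states in $D$. At a set of times of density one, it plays action 1 at $X_t=U_{t,0}\notin D$. Each of these steps has gap $1/2$. □

*Proof of Theorem 6.* **The MDP.** The initial state is the root $0$, and the leaves are the points of $[1/2,1)$. The remaining states behave like the root and are never reached.

Let $\nu_2$ be uniform on the leaves. Let $\nu^{(j)}$ be uniform on the leaves that are multiples of $2^{-j}$, and put

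$$\nu_1=\sum_{j\ge1}\frac{\nu^{(j)}}{j(j+1)} .$$

At the root, action $a$ moves to a leaf drawn from $\nu_a$. Action 1 pays $1/4$ and action 2 pays zero. A leaf always returns to the root. It pays one if it is not a dyadic rational and action 1 is played, and zero otherwise.

The transition laws are dominated by $\delta_0+\nu_1+\nu_2$. At the root, action 1 has gap $\gamma-1/4=1/4$. In stage $m$, every leaf cell $c$ satisfies

$$\nu_2(c)=2/b,\qquad \nu_1(c)\ge2/(mb).$$

**A likely event.** A stage consists of rounds of two steps, each starting at the root. For round $i$, draw potential leaves $L_i^1\sim\nu_1$ and $L_i^2\sim\nu_2$ in advance. The sequence $(Z_t)$ is independent of them, because the MDP never terminates. For a leaf cell $c$, call round $i$

- *favorable* if $Z_{2i-1}=1$ and $L_i^2\in c$;
- *diluting* if $Z_{2i-1}=Z_{2i}=0$ and $L_i^1\in c$.

Divide the stage into $b^2$ blocks of $b^2$ steps. We claim that the following hold except with probability $O(b^{-1/2})$.

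(a) For every $t\le b^4$, $\sum_{i\le t}Z_i\le t/4$.

(b) Every block has at most $18mb$ steps with $Z_t=1$.

(c) For every leaf cell, every block has at most $b^{1/4}$ favorable rounds and at least $b^{1/2}$ diluting rounds.

A run of ones in $Z$ longer than $6m$ occurs with probability at most $b^42^{-6m}=b^{-2}$. The number of runs that start in a given window of $t$ steps is stochastically dominated by a binomial variable with parameters $(t,1/b)$.

Except with probability $b^{-1/2}$, no run starts in the first $\sqrt b$ steps. For $t\ge\sqrt b$ and large $m$, Chernoff's bound shows that more than $t/(24m)$ runs start by time $t$ with probability at most $2^{-t/(24m)}$. A union bound gives (a).

More than $2b$ runs start in a given block with probability at most $e^{-b/3}$. Otherwise the block contains at most $6m(2b+1)\le18mb$ ones. This gives (b).

Condition on a sequence $Z$ satisfying (b). For a given block and cell, the number of favorable rounds is binomial with mean at most $36m$. The number of diluting rounds is binomial with mean at least $b/m-36$. Chernoff's bound and a union bound over at most $b^3$ block–cell pairs give (c).

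By Borel–Cantelli, (a)–(c) almost surely hold in all sufficiently late stages.

**An invariant.** Fix such a stage and write $w=\bar w_m$. We show by induction on time that, for large $m$ and every leaf cell $c$,

$$Q(\text{root},2)\le Q(\text{root},1)\le\tfrac5{12},\qquad Q(c,2)\le\tfrac5{24},\qquad Q(c,1)\le\tfrac13. \tag{13}$$

This holds for the zero table. Assume it has held so far. Then the targets used so far obey the following bounds.

- At the root, those of action 1 lie in $[1/4,5/12]$ and those of action 2 are at most $1/6$.
- At a leaf, a target with reward zero is at most $5/24$, and every target is at most $2$.

This preserves the bounds $5/12$ and $5/24$.

By the induction hypothesis, action 2 has been played at the root only when $Z_t=1$. By (a), the numbers $k_1,k_2$ of plays of the two root actions therefore satisfy $k_2\le k_1$. Hence

$$Q(\text{root},2)\le\tfrac16\{1-(1-w)^{k_2}\}\le\tfrac14\{1-(1-w)^{k_1}\}\le Q(\text{root},1).$$

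It remains to bound $Q(c,1)$. Suppose it exceeds $1/4$, and consider the update at which it last crossed $1/4$. That update left it at most $1/4+2w$. Since then, action 1 has been greedy in $c$, because $Q(c,2)\le5/24$. During this period:

- each diluting round has lowered the entry by at least $w(1/4-5/24)=w/24$;
- each favorable round has raised it by at most $2w$;
- no other round has raised it.

By (c), a complete block has nonpositive net effect once $b$ is large. The period consists of complete blocks and at most two partial ones. Thus

$$Q(c,1)\le\tfrac14+2w(1+2b^{1/4})\le\tfrac13$$

for large $b$, since $w\le1/b$. This completes the induction.

By (13), in all late stages action 1 is played at every root visit with $Z_t=0$. By (b), the steps with $Z_t=1$ have density zero. Half of all steps are root visits and action 1 has gap $1/4$ there, so $\liminf_T\mathrm{Regret}_\Delta(T)/T\ge1/8$. □
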